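\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand\mI{\mathbf{I}}
\newcommand\mJ{\mathbf{J}}
\newcommand\mK{\mathbf{K}}
\newcommand\mP{\mathbf{P}}
\newcommand\mL{\mathbf{L}}
\newcommand\mD{\mathbf{D}}
\newcommand\mQ{\mathbf{Q}}
\newcommand\mR{\mathbf{R}}
\newcommand\one{\mathbf{1}}
\newcommand\vx{\mathbf{x}}
\newcommand\vy{\mathbf{y}}
\newcommand\vz{\mathbf{z}}
\newcommand\vv{\mathbf{v}}
\newcommand\vs{\mathbf{s}}
\newcommand\vw{\mathbf{w}}
\newcommand\cL{\mathcal{L}}
\newcommand\cW{\mathcal{W}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\T{^{\mathrm T}}
\newcommand\SE{\mathrm{SE}}
\newcommand\MSE{\mathrm{MSE}}
\newcommand\av[1]{\langle #1\rangle_a}

\title{Sum-Weight averaging with weight-driven clocks: convergence exponents, and the exact mean-square gain on large networks of cliques}
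\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known exact convergence rates of Sum-Weight (push-sum) algorithms concern updates drawn from a stationary process. In this paper, the probabilities of finitely many updates are allowed to depend on the current weights. Under a log-Lipschitz condition and a connectivity condition, the squared error is shown to have a deterministic almost sure exponent for almost every initial vector, and the mean squared error to vanish exponentially. This covers the broadcast algorithm with clock rates $\alpha+(1-\alpha)w_i$, whose analysis was left open by Iutzeler, Ciblat and Hachem. For $0<\alpha\le1$, we bound its speed on every connected undirected graph, and we compute its mean-square exponent to leading order on networks made of a fixed number of large, sparsely joined cliques. For cliques of equal size, the gain over uniform clocks is an explicit factor that increases from $1$ to $\pi/2$ as $\alpha$ decreases to $0$. For unequal sizes and $\alpha<1$, this factor has infimum $\alpha$ and is unbounded above.
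\end{abstract}

\section{Introduction}\label{sec:intro}

Sensors that communicate without acknowledgments can still compute the average of their measurements. In the Sum-Weight scheme \cite{Kempe,Benezit}, each sensor stores a sum and a weight, both undergo the same random linear updates, and their quotient estimates the average.

A general bound on the speed of this scheme was given by Iutzeler, Ciblat and Hachem \cite[Theorem~2]{ICH}. For independent and identically distributed (i.i.d.) updates, it states that the squared error decreases, along a random sequence of times, with an exponent at least equal to a computable constant $\kappa$. Gerencs\'er and Gerencs\'er \cite{GG} then identified the exact almost sure exponent, along all times, for a wide class of stationary ergodic updates. Computable bounds along all times are given in \cite{G,GK1} for i.i.d. updates and in \cite{GK2} for updates driven by a finite Markov chain.

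In these results the updates do not react to the state of the network. Yet a weight tells its owner, at no cost, whether it has recently sent more than it has received. It was therefore proposed in \cite[Section~IV-B]{ICH} that sensor $i$ should broadcast at rate $\alpha+(1-\alpha)w_i$, where $w_i$ is its weight. Simulations suggested exponential convergence, with a higher speed for a suitable $\alpha$, but neither fact was proved. The difficulty is that the updates are no longer independent or stationary, and the second moments no longer obey a closed linear recursion.

The purpose of this paper is to extend the speed theorem of \cite{ICH} to such feedback, and to measure what the feedback brings.
\begin{itemize}
\item[i)] For finitely many updates whose probabilities are log-Lipschitz in the weights and satisfy a connectivity condition, we obtain an exact almost sure exponent $\gamma$, a lower bound on it that reduces to $\kappa$ in the i.i.d. case, and exponential decay in mean square (Theorem~\ref{th:general}).
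\item[ii)] For the above clocks with $0<\alpha\le1$, we give an explicit lower bound on the speed for every connected undirected graph (Theorem~\ref{th:graph}).
\item[iii)] For the same clocks on a fixed number of large, sparsely joined cliques, we determine the mean-square exponent to leading order (Theorem~\ref{th:cliques}). With equal cliques, every $\alpha\in(0,1)$ is faster than uniform clocks, by a factor approaching $\pi/2$ as $\alpha\to0$. With two equal cliques it is faster than \emph{every} choice of constant clock rates (Corollary~\ref{cor:gain}).
\end{itemize}
The main step towards iii) is an entropy inequality which shows that the weights in a large clique cannot sustain collective oscillations.

Section~\ref{sec:model} sets up the model. The general analysis is carried out in Section~\ref{sec:math}, and the broadcast algorithm is studied in Section~\ref{sec:bw}. Section~\ref{sec:comp} relates our results and methods to earlier work, and Section~\ref{sec:cl} concludes. The two longest proofs are placed in the appendices.

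\section{Model and Assumptions}\label{sec:model}

\subsection{Notations for the Sum-Weight scheme}

There are $N\ge2$ sensors, with initial values $\vx(0)$ of average $x_{ave}$. Starting from $\vs(0)=\vx(0)$ and $\vw(0)=\one$, we set
\[
\vs(t)\T=\vs(t-1)\T\mK(t),\qquad \vw(t)\T=\vw(t-1)\T\mK(t),\qquad x_i(t)=s_i(t)/w_i(t),
\]
where the $\mK(t)$ are row-stochastic. Let $\mP(t)=\mK(1)\cdots\mK(t)$ and $\mJ=\one\one\T/N$, and let $e_i$ be the $i$-th canonical vector. We study
\[
\SE(t)=\|\vx(t)-x_{ave}\one\|_2^2,\qquad \MSE(t)=\sup_{\|\vx(0)\|_2\le1}\E[\SE(t)].
\]
The \emph{mean-square exponents} $\kappa^-\le\kappa^+$ are the lower and upper limits of $-t^{-1}\log\MSE(t)$.

The vector $\vy(t)=\vs(t)-x_{ave}\vw(t)$ has zero sum and satisfies $\vy(t)\T=\vx(0)\T(\mI-\mJ)\mP(t)$. Since the weights add up to $N$,
\begin{equation}\label{eq:sandwich}
N^{-2}\|\vy(t)\|_2^2\le\SE(t)\le\|\vy(t)\|_2^2/\min_i w_i(t)^2 .
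\end{equation}
Each $x_j(t+1)$ is a convex combination of the $x_i(t)$, so $\|\vx(t)-x_{ave}\one\|_\infty$ never increases \cite[Lemma~6]{ICH}. Neither does $\|\vy(t)\|_1$.

We use Dobrushin's coefficient
\[
\delta(\mP)=\max_{\vy\T\one=0,\ \|\vy\|_1=1}\|\vy\T\mP\|_1=\tfrac12\max_{i,j}\|(e_i-e_j)\T\mP\|_1 .
\]
On row-stochastic matrices it is submultiplicative and at most $1-\min_{i,j}\mP_{ij}$. It is within factors depending only on $N$ of $\|(\mI-\mJ)\mP\|_F$.

\subsection{Assumptions on the update matrices}

Let $\cW=\{\vw>0:\vw\T\one=N\}$ and $\mathcal F_t=\sigma(\mK(1),\dots,\mK(t))$.
\begin{itemize}
\item[\bf(A1$'$)] The updates belong to a finite set $\mathcal K=\{\mK_\ell\}$ of row-stochastic matrices, and $\Prob[\mK(t+1)=\mK_\ell\,|\,\mathcal F_t]=p_\ell(\vw(t))$. The functions $p_\ell$ are positive on $\cW$ and, for some constant $C_0$,
\[
|\log p_\ell(\vw)-\log p_\ell(\vw')|\le C_0\max_i|\log w_i-\log w_i'| .
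\]
\item[\bf(A2)] All diagonal entries of the $\mK_\ell$ are positive.
\item[\bf(B$'$)] There is a strongly connected directed graph on the sensors such that, for each of its edges $(i,j)$ and each $\eta>0$,
\[
\inf\Big\{\sum_{\ell:(\mK_\ell)_{ij}>0}p_\ell(\vw)\ :\ \vw\in\cW,\ w_i\ge\eta\Big\}>0 .
\]
\end{itemize}
For constant $p_\ell$, these are equivalent to the assumptions (A1), (A2), (B) of \cite{ICH}. In general the $p_\ell$ may tend to zero at the boundary of $\cW$. We write $\Prob_{\vw}$ for the law of the updates when the initial weights are $\vw$, so that $\Prob=\Prob_{\one}$. The smallest positive entry of the $\mK_\ell$ is denoted by $m$. The positive entries of a product of $t$ updates are then at least $m^t$.

\subsection{BWGossip with managed clocks}

Consider a connected undirected graph with degrees $d_i$, degree matrix $\mD$ and Laplacian $\mL$. In the BWGossip algorithm of \cite{ICH}, the active sensor $i$ divides its two variables equally among itself and its neighbors. Thus each of $\vz=\vs,\vw,\vy$ is updated by
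\begin{equation}\label{eq:bw}
\vz\longmapsto\vz-\frac{z_i}{d_i+1}\mL e_i ,
\end{equation}
an invertible map of determinant $1/(d_i+1)$. With \emph{managed clocks} of parameter $\alpha\in[0,1]$, sensor $i$ is the next sender with probability
\begin{equation}\label{eq:clock}
p_i(\vw)=\lambda(w_i)/N,\qquad \lambda(w)=\alpha+(1-\alpha)w .
\end{equation}
Uniform clocks correspond to $\alpha=1$. The three assumptions hold for all $\alpha\in[0,1]$, with $C_0=1$.

Connectivity of the graph alone would not suffice for general rules. Take $N=2$ and $p_i$ proportional to $1/w_i$, which satisfies (A1$'$). With probability $\prod_{t\ge1}(1-2^{-t})>0$, sensor $1$ is the sender forever, and its estimate never changes.

\section{Mathematical results}\label{sec:math}

Assumptions (A1$'$), (A2) and (B$'$) are in force throughout this section.

\subsection{Preliminary results}

\begin{lemma}\label{lem:pos}
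There are an integer $k_0$ and a number $p\in(0,1)$ such that $\Prob_{\vw}[\mP(k_0)>0]\ge p$ for all $\vw\in\cW$. Moreover,
\begin{equation}\label{eq:tail}
\Prob_{\vw}\big[\min_iw_i(t)<m^{jk_0}\big]\le(1-p)^j\qquad\text{for }t\ge jk_0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $k_0=2N^2$ and pick $i_0$ with $w_{i_0}\ge1$. In the graph of (B$'$), choose a walk $i_0,\dots,i_{k_0}$ that visits every sensor in each of its two halves. Consider the event that $\mK(t)_{i_{t-1}i_t}>0$ for all $t\le k_0$. If this holds up to time $t$, then $w_{i_t}(t)\ge m^{k_0}$. By (B$'$), the probability of the event is therefore bounded below uniformly in $\vw$. On this event $\mP(k_0)_{ij}>0$ for all $i,j$: by (A2), mass can wait at $i$, follow the walk to $j$, and wait there.

If one of the last $j$ blocks of $k_0$ updates has a positive product, then the product of all $j$ blocks has entries at least $m^{jk_0}$. This gives \eqref{eq:tail}.
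\end{IEEEproof}

Define
\[
A_t=\sup_{\vw\in\cW}\E_{\vw}[\delta(\mP(t))^2],\qquad B_t=\sup_{\vw\in\cW}\Prob_{\vw}[\mP(t)\text{ has a zero entry}].
\]
By the Markov property of the weights, both sequences are submultiplicative. By Lemma~\ref{lem:pos}, $A_{k_0}<1$ and $B_{k_0}<1$. Hence
\begin{equation}\label{eq:kappa}
\kappa=\lim_{t\to\infty}-\frac1t\log A_t,\qquad \beta=\lim_{t\to\infty}-\frac1t\log B_t
\end{equation}
exist in $(0,\infty]$, and each term of either sequence is a lower bound for its limit.

For constant $p_\ell$, this $\kappa$ is the constant of \cite{ICH}. Indeed, let $\Xi(t)=((\mI-\mJ)\mP(t))^{\otimes2}$ and $\mR=(\mI-\mJ)^{\otimes2}\,\E[\mK^{\otimes2}]$, so that $\E[\Xi(t)]=\mR^t$. The number $\|(\mI-\mJ)\mP(t)\|_F^2$ equals $\|\Xi(t)\|_F$ and is also a sum of entries of $\Xi(t)$. Its mean is thus comparable to $\|\mR^t\|_F$, and $\kappa=-\log\rho(\mR)$, where $\rho$ is the spectral radius.

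\subsection{Analysis of the mean squared error}

\begin{prop}\label{prop:mse}
We have $\kappa^-\ge\min(\kappa,\beta)>0$.
\end{prop}

\begin{IEEEproof}
Fix $k$, let $n=\lfloor t/k\rfloor$, and cut the first $nk$ updates into blocks of length $k$. Let $j_*$ be the index of the last block with a positive product, and $j_*=0$ if there is none. At time $j_*k$ all weights are at least $m^k$. As the largest error never increases, $\SE(t)\le C\delta(\mP(j_*k))^2$ for $\|\vx(0)\|_2\le1$, with $C$ independent of $t$.

On $\{j_*=j\}$, none of the blocks $j+1,\dots,n$ is positive. Conditioning on $\mathcal F_{jk}$ gives
\[
\MSE(t)\le C\sum_{j=0}^nA_k^jB_k^{n-j}\le C(n+1)\max(A_k,B_k)^n .
\]
Let $t\to\infty$, and then $k\to\infty$.
\end{IEEEproof}

\subsection{Analysis of $\delta(\mP(t))$}

\begin{prop}\label{prop:as}
There is a constant $\gamma\in[\kappa,\infty]$ such that $t^{-1}\log\delta(\mP(t))^2\to-\gamma$ almost surely.
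\end{prop}

\begin{IEEEproof}
The pair $(\vw(t),\mK(t))$ is a Feller chain on $\cW\times\mathcal K$, and its laws are tight by \eqref{eq:tail}. It therefore has an invariant probability, and hence an ergodic one. For the corresponding stationary chain, Kingman's subadditive ergodic theorem gives the stated convergence with a constant $\gamma$. In particular, the convergence holds $\Prob_{\vw^\circ}$-almost surely for some $\vw^\circ\in\cW$.

We now show that $\Prob$ is absolutely continuous with respect to $\Prob_{\vw^\circ}$, following an idea of Elton \cite{Elton}. Run the algorithm under $\Prob$ with $\vx(0)=\vw^\circ$, so that $x_{ave}=1$. Then $\vs(t)$ is the weight vector that the same updates would produce from $\vw^\circ$. If $\ell_u$ is the index of $\mK(u+1)$, the density of $\Prob_{\vw^\circ}$ with respect to $\Prob$ on $\mathcal F_t$ is
\[
Z_t=\prod_{u<t}\frac{p_{\ell_u}(\vs(u))}{p_{\ell_u}(\vw(u))}.
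\]
By (A1$'$), the logarithm of the $u$-th factor has modulus at most $C_0\max_i|\log x_i(u)|$. Since $x_i(u)\ge\min_jw_j^\circ$, this is at most a constant times $\SE(u)^{1/2}$, which is almost surely summable by Proposition~\ref{prop:mse}. So $Z_t\to Z_\infty>0$ almost surely.

Fatou's lemma gives $\Prob_{\vw^\circ}[\Omega]\ge\E[Z_\infty;\Omega]$ for $\Omega\in\bigcup_t\mathcal F_t$, and a monotone class argument extends this to all events. Null sets of $\Prob_{\vw^\circ}$ are thus null for $\Prob$, and the convergence holds under $\Prob$. Finally, $\gamma\ge\kappa$ follows from \eqref{eq:kappa}, Markov's inequality and the Borel--Cantelli lemma.
\end{IEEEproof}

\subsection{Final result}

\begin{theo}\label{th:general}
Under (A1$\,'$), (A2) and (B$\,'$), there is a constant $\gamma$ with $0<\kappa\le\gamma\le\infty$ such that:
\begin{itemize}
\item[i)] for every $\vx(0)$, $\ \limsup_{t\to\infty}t^{-1}\log\SE(t)\le-\gamma$ almost surely;
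\item[ii)] for Lebesgue-almost every $\vx(0)$, $\ \lim_{t\to\infty}t^{-1}\log\SE(t)=-\gamma$ almost surely.
\end{itemize}
In addition, $\kappa^-\ge\min(\kappa,\beta)>0$. These conclusions apply to BWGossip with managed clocks for every $\alpha\in[0,1]$.
\end{theo}

\begin{IEEEproof}
Apply \eqref{eq:tail} with $j$ a large multiple of $\log t$. By the Borel--Cantelli lemma, $\log\min_iw_i(t)=O(\log t)$ almost surely. Item i) follows from \eqref{eq:sandwich} and Proposition~\ref{prop:as}.

Now fix the updates, and let $\vv_t$ be a leading unit left singular vector of $(\mI-\mJ)\mP(t)$. Then $\|\vy(t)\|_2\ge|\vx(0)\T\vv_t|\,\|(\mI-\mJ)\mP(t)\|_2$. In any ball, the set of $\vx(0)$ with $|\vx(0)\T\vv_t|<t^{-2}$ has measure $O(t^{-2})$. So almost every $\vx(0)$ lies in finitely many of these sets. The law of the updates does not depend on $\vx(0)$, and Fubini's theorem yields ii). The mean-square claim is Proposition~\ref{prop:mse}.
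\end{IEEEproof}

\section{Speed of BWGossip with managed clocks}\label{sec:bw}

From now on the algorithm is \eqref{eq:bw}--\eqref{eq:clock}, with a fixed $\alpha\in(0,1]$.

\subsection{Arbitrary undirected graphs}

\begin{theo}\label{th:graph}
Let $0<\alpha\le1$. On a connected undirected graph, let $g$ be the smallest nonzero eigenvalue of $(\mI+\mD)^{-1}\mL$. Then $\beta\ge\alpha/N$, and $\gamma$, $\kappa$, $\kappa^-$ are all at least $\alpha g/N$.
\end{theo}

\begin{IEEEproof}
Let $\Phi=\vy\T\mL^+\vy$, where $^+$ denotes the pseudo-inverse. A broadcast by $i$ changes $\Phi$ by
\[
-\frac{2y_i^2}{d_i+1}+\frac{d_iy_i^2}{(d_i+1)^2}\le-\frac{y_i^2}{d_i+1}.
\]
Writing $\vy=\mL\mathbf h$, we have $\vy\T(\mI+\mD)^{-1}\vy\ge g\,\mathbf h\T\mL\mathbf h=g\Phi$. As $p_i\ge\alpha/N$, we obtain $\E[\Phi(t+1)|\mathcal F_t]\le(1-\alpha g/N)\Phi(t)$ whatever the weights. Hence $\gamma\ge\kappa\ge\alpha g/N$.

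Fix a walk of length $k_0$ that visits every sensor in each of its halves. The product $\mP(t)$ is positive as soon as its first $k_0$ vertices have occurred, in order, among the senders. So $B_t$ is at most the probability of fewer than $k_0$ successes in $t$ trials of success probability $\alpha/N$. This gives $\beta\ge\alpha/N$. Finally, $g\le1$ because the trace of $(\mI+\mD)^{-1}\mL$ is at most $N-1$. Proposition~\ref{prop:mse} then gives the bound on $\kappa^-$.
\end{IEEEproof}

This bound decreases with $\alpha$ and cannot reveal a gain. To see one, we must understand the distribution of the weights.

\subsection{Networks of cliques}

We consider groups of sensors that are all within range of each other, with few links between groups. Precisely, we take a sequence of graphs with $N\to\infty$ satisfying the following condition.
\begin{itemize}
\item[\bf(C)] The sensors are partitioned into a fixed number $q\ge2$ of cliques $V_a$, of sizes $N_a$ with $N_a/N\to\theta_a>0$. Each sensor has at most $\Delta$ neighbors outside its clique, with $\Delta$ fixed. There are $M_{ab}$ edges between $V_a$ and $V_b$, called bridges, and $M=\sum_{a<b}M_{ab}$. The ratios $M_{ab}/M$ converge to the edge weights of a connected graph on $\{1,\dots,q\}$, whose Laplacian is denoted by $\cL$.
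\end{itemize}
Both single bridges and perfect matchings between cliques are allowed. The relevant time scale is $n_*=N^3/M$, which is at least $2N^2/\Delta$.

Let $\Lambda(w)=\alpha w+(1-\alpha)w^2/2$, so that $\Lambda'=\lambda$. For $\mu>0$, define the \emph{flux} $F(\mu)$ as the number $F>0$ for which the probability density
\begin{equation}\label{eq:density}
Z^{-1}\e^{-\Lambda(w)/F},\quad w>0,\qquad\text{where } Z=\int_0^\infty\e^{-\Lambda(w)/F}dw,
\end{equation}
has mean $\mu$. Put $D(\mu)=F(\mu)/\mu$, $F(0)=0$ and $D(0)=\alpha$. For uniform clocks, $D\equiv1$.

\begin{lemma}\label{lem:flux}
The function $F$ is a well-defined increasing homeomorphism of $[0,\infty)$. If $m_2$ is the second moment of \eqref{eq:density}, then
\[
Z=F(\mu)/\lambda(\mu),\qquad F(\mu)=\alpha\mu+(1-\alpha)m_2,\qquad \mu^2<m_2\le2\mu^2,
\]
and the last inequality is strict if $\alpha<1$. In particular, $D$ is continuous and
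\begin{equation}\label{eq:D}
\alpha+(1-\alpha)\mu\le D(\mu)\le\alpha+2(1-\alpha)\mu .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $F$ and let $\mu,m_2,m_3$ be the first three moments of \eqref{eq:density}. Integrating $\lambda$, $\lambda w$ and $\lambda w^2$ by parts against this density gives
\[
\lambda(\mu)=F/Z,\qquad \alpha\mu+(1-\alpha)m_2=F,\qquad \alpha m_2+(1-\alpha)m_3=2F\mu .
\]
Since $m_3>m_2^2/\mu$, we get $2F\mu\ge Fm_2/\mu$, strictly if $\alpha<1$. The derivative of $\mu$ with respect to $F$ is $\mathrm{Cov}(w,\Lambda(w))/F^2>0$. The bounds just obtained show that $\mu$ ranges over $(0,\infty)$.
\end{IEEEproof}

Let $X^N_a=N^{-1}\sum_{i\in V_a}w_i$ and $Y^N_a=N^{-1}\sum_{i\in V_a}y_i$. On the time scale $n_*$, these vectors will follow the system
\begin{equation}\label{eq:ode}
\dot X=-\cL\mQ(X)X,\qquad \dot Y=-\cL\mQ(X)Y,\qquad \mQ(X)=\mathrm{diag}\big(D(X_a/\theta_a)/\theta_a^2\big),
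\end{equation}
where $X$ is a probability vector. By Lemma~\ref{lem:flux}, there is a unique positive vector $(\mu_a^*)$ such that
\begin{equation}\label{eq:equil}
F(\mu_a^*)/\theta_a\ \text{ does not depend on }a,\qquad \sum_a\theta_a\mu_a^*=1 .
\end{equation}
Set $X^*_a=\theta_a\mu^*_a$ and $\mQ^*=\mQ(X^*)$. The operator $\cL\mQ^*$ is self-adjoint for the norm $\|Y\|_*^2=Y\T\mQ^*Y$, and positive definite on the invariant space of zero-sum vectors. We define
\begin{equation}\label{eq:Gamma}
\Gamma_\alpha=\text{the smallest nonzero eigenvalue of }\ \cL\,\mathrm{diag}\big(D(\mu_a^*)/\theta_a^2\big).
\end{equation}

\begin{lemma}\label{lem:ode}
The solutions of \eqref{eq:ode} are unique and depend continuously on the initial data, and $X(\tau)>0$ for $\tau>0$. The function $H(X)=(X-X^*)\T\cL^+(X-X^*)$ decreases strictly along them unless $X=X^*$, and $X(\tau)\to X^*$ uniformly in $X(0)$. For every $\eta>0$ and all large $T$,
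\[
\|Y(T)\|_1\le\e^{-(\Gamma_\alpha-\eta)T}\|Y(0)\|_1
\]
for all $X(0)$ and all $Y(0)$ with zero sum.
\end{lemma}

\begin{IEEEproof}
The $a$-th entry of $f(X)=\mQ(X)X$ is $F(X_a/\theta_a)/\theta_a$, a strictly increasing function of $X_a$. For two solutions $X$ and $\tilde X$,
\[
\frac{d}{d\tau}(X-\tilde X)\T\cL^+(X-\tilde X)=-2(X-\tilde X)\T\big(f(X)-f(\tilde X)\big),
\]
which is negative unless $X=\tilde X$. This gives uniqueness and continuous dependence for $X$, and then for the linear equation in $Y$. By \eqref{eq:equil}, $X^*$ is a constant solution. Taking $\tilde X=X^*$ gives the claim on $H$ and, by compactness, the uniform convergence.

Positivity holds because $X$ solves the forward equation of a Markov chain whose rates, along the edges of a connected graph, are bounded above and below. Finally, $\mQ(X(\tau))\to\mQ^*$ uniformly, so $\frac{d}{d\tau}\|Y\|_*^2\le-2(\Gamma_\alpha-o(1))\|Y\|_*^2$ as $\tau\to\infty$.
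\end{IEEEproof}

\begin{prop}\label{prop:slow}
Assume (C), fix $T>0$ and let $n=\lfloor Tn_*\rfloor$. Start \eqref{eq:bw}--\eqref{eq:clock} from any $\vw\in\cW$ and any $\vy$ with $\|\vy\|_1\le N$. Let $(X,Y)$ solve \eqref{eq:ode} from $(X^N(0),Y^N(0))$. Then, in probability and uniformly in the initial state,
\[
X^N(n)-X(T)\to0,\qquad Y^N(n)-Y(T)\to0,\qquad N^{-1}\|\vy(n)\|_1-\|Y(T)\|_1\to0 .
\]
\end{prop}

Appendices~\ref{app:slow} and~\ref{app:local} contain the proof.

\subsection{Result on the convergence speed}

The exponents are defined by letting $t\to\infty$ on a fixed graph, while Proposition~\ref{prop:slow} concerns a finite horizon. Its uniformity in the initial state allows us to iterate it.

\begin{theo}\label{th:cliques}
Let $0<\alpha\le1$ and assume (C). As $N\to\infty$, each of $\kappa$, $\kappa^-$ and $\kappa^+$ equals
\[
\big(2\Gamma_\alpha+o(1)\big)\frac{M}{N^3},
\]
with $\Gamma_\alpha$ given by \eqref{eq:Gamma}. The almost sure exponent satisfies $\gamma\ge(2\Gamma_\alpha-o(1))M/N^3$.
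\end{theo}

\begin{IEEEproof}
Write $\Gamma=\Gamma_\alpha$.

\emph{Lower bound on the exponents.} Fix $\eta>0$ and a large $T$. By Lemma~\ref{lem:ode}, Proposition~\ref{prop:slow} and the bound $\|\vy(n)\|_1\le\|\vy(0)\|_1$, we have for large $N$
\[
\E_{\vw}\|\vy(n)\|_1^2\le2\e^{-2(\Gamma-\eta)T}\|\vy(0)\|_1^2
\]
for all $\vw$ and all zero-sum $\vy(0)$. We iterate this with the Markov property and sum over $\vy(0)=e_i-e_j$. This yields $n\kappa\ge2(\Gamma-\eta)T-\log2$, so $\liminf n_*\kappa\ge2\Gamma$. By Theorem~\ref{th:graph}, $n_*\beta\to\infty$. Theorem~\ref{th:general} then gives the same lower bound for $\kappa^-$ and $\gamma$.

\emph{Upper bound on the exponents.} Let $\Pi$ be the $\|\cdot\|_*$-orthogonal projection on the eigenspace of $\cL\mQ^*$ for $\Gamma$. Choose $c_0$ such that $c_0^{-1}\|Y\|_1\le\|Y\|_*\le c_0\|Y\|_1$. Call a state $(\vw,\vy)$ \emph{good} if $\vy$ is nonzero with zero sum and
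\[
H(X^N)\le\eta,\qquad N^{-1}\|\vy\|_1\le3c_0\|\Pi Y^N\|_* .
\]
Suppose first that $X(0)=X^*$, and that $Y(0)$ has zero sum with $\|Y(0)\|_1\le3c_0\|\Pi Y(0)\|_*$. The other nonzero eigenvalues exceed $\Gamma$. Hence, for every sufficiently large $T$,
\[
\|\Pi Y(T)\|_*=\e^{-\Gamma T}\|\Pi Y(0)\|_*,\qquad \|Y(T)\|_1\le2c_0\|\Pi Y(T)\|_* .
\]
Fix such a $T$. For each $\eta>0$, the maximum of $H(X(T))$ over $\{H(X(0))\le\eta\}$ is less than $\eta$. A good state can be scaled so that $\|\vy\|_1=N$, and then $\|\Pi Y^N\|_*\ge1/(3c_0)$. Take $\eta$ small and then $N$ large. Continuous dependence and Proposition~\ref{prop:slow} show that, from any good state and with probability at least $1/2$, the state after $n$ steps is good and $\|\Pi Y^N\|_*$ has been multiplied by at least $\e^{-\Gamma T}/2$.

Starting from $\vw(0)=\one$, some finite sequence of broadcasts, of length $t_1$, leads to $H(X^N)\le\eta$. This follows, for large $N$, from Lemma~\ref{lem:ode} and Proposition~\ref{prop:slow}. The updates are invertible. So we can choose $\vx(0)$ such that, after this sequence, $\vy(t_1)$ is constant on each clique and $Y^N(t_1)=\Pi Y^N(t_1)\ne0$. That state is good, whence
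\[
\E\|\vy(t_1+jn)\|_1^2\ge c\,(\e^{-2\Gamma T}/8)^j\qquad(j\ge0)
\]
with $c>0$ independent of $j$. By the monotonicity of $\|\vy(t)\|_1$ and \eqref{eq:sandwich}, both $n\kappa$ and $n\kappa^+$ are at most $2\Gamma T+\log8$. Let $N\to\infty$, and then $T\to\infty$.
\end{IEEEproof}

\subsection{Gain over constant clock rates}

By Theorem~\ref{th:cliques}, the ratio $G_\alpha=\Gamma_\alpha/\Gamma_1$ is the limiting factor by which managed clocks multiply the mean-square exponent of uniform clocks.

\begin{cor}\label{cor:gain}
Let $0<\alpha<1$ and assume (C).
\begin{itemize}
\item[i)] If all $\theta_a$ are equal, then $G_\alpha$ depends neither on $q$ nor on $\cL$. It is the solution of
\begin{equation}\label{eq:gain}
\int_0^\infty\exp\Big(-\alpha u-\tfrac12(1-\alpha)G_\alpha u^2\Big)du=1 .
\end{equation}
It is strictly decreasing in $\alpha$, with limits $\pi/2$ at $0$ and $1$ at $1$.
\item[ii)] If $q=2$ and $\theta_1=\theta_2$, then every choice of constant positive sender probabilities has $\kappa^+\le(2\Gamma_1+o(1))M/N^3$. Thus the gain $G_\alpha>1$ also holds against the best constant rates.
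\item[iii)] Over all networks satisfying (C), we have $G_\alpha>\alpha$, $\ \inf G_\alpha=\alpha$ and $\sup G_\alpha=\infty$.
\end{itemize}
\end{cor}

For example, \eqref{eq:gain} gives $G_{1/2}\approx1.335$.

\begin{IEEEproof}
i) Here $\mu_a^*=1$, so $G_\alpha=F(1)$. Equation \eqref{eq:gain} is the identity $Z=F(1)$ after the substitution $w=F(1)u$. Its solution is a smooth function of $\alpha\in[0,1)$, equal to $\pi/2$ at $\alpha=0$. Differentiating \eqref{eq:gain} gives
\[
(1-\alpha)\,m_2\,\frac{dG_\alpha}{d\alpha}=G_\alpha(m_2-2)<0 .
\]
The limit at $1$ follows from \eqref{eq:D}.

ii) Here $\Gamma_1=8$. For constant $p_i$, we have $\E[\mK]=\mI-\mathrm{diag}(p_i/(d_i+1))\mL$. Let $g_p$ be the smallest nonzero eigenvalue of $\mI-\E[\mK]$. Put $W_a=\sum_{i\in V_a}(d_i+1)/p_i$. By the Cauchy--Schwarz inequality, $W_a\ge N_a^3/\sum_{i\in V_a}p_i$. The Rayleigh quotient of the centered indicator of $V_1$ gives
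\[
g_p\le M(1/W_1+1/W_2)\le M/\min_aN_a^3=(8+o(1))M/N^3 .
\]
Take for $\vy(0)$ a corresponding left eigenvector, which has zero sum. By Jensen's inequality, $\E\|\vy(t)\|_2^2\ge(1-g_p)^{2t}\|\vy(0)\|_2^2$, and \eqref{eq:sandwich} concludes.

iii) The eigenvalues of $\cL^{1/2}\mQ\cL^{1/2}$ are monotone in $\mQ$. So $G_\alpha\ge\min_aD(\mu_a^*)>\alpha$.

For $q=2$, we have $\Gamma_\alpha=\sum_aD(\mu_a^*)/\theta_a^2$. Let $\theta_1\to0$. Since $\mu_2^*\le1/\theta_2$, \eqref{eq:equil} forces $\mu_1^*\to0$, and $G_\alpha\to D(0)=\alpha$.

For the supremum, let $\theta_1=\theta_2=\theta<1/2$ and let the other $q-2$ cliques have equal sizes. Join $V_1$ to each other clique by one bridge. As $q\to\infty$, \eqref{eq:equil} gives $\mu_a^*\to0$ for $a\ge3$ and $\mu_1^*=\mu_2^*\to1/(2\theta)$. Rescaling $\cL$ does not change $G_\alpha$, so we give its edges unit weight. Then
\[
\frac1{\Gamma_\alpha}=\max_{f\T\cL f=1}\ \min_{c\in\mathbb R}\ \sum_a\frac{\theta_a^2}{D(\mu_a^*)}(f_a-c)^2 .
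\]
The constraint implies $|f_a-f_1|\le1$, and the coefficients with $a\ge3$ add up to at most $1/(\alpha(q-2))$. Hence $1/\Gamma_\alpha\to\theta^2/(2D(1/(2\theta)))$, and likewise $1/\Gamma_1\to\theta^2/2$. So $G_\alpha\to D(1/(2\theta))\ge(1-\alpha)/(2\theta)$, and $\theta$ is arbitrarily small.
\end{IEEEproof}

\section{Comparison with existing works}\label{sec:comp}

\subsection{Comparison with earlier speed theorems}

For constant probabilities, Theorem~\ref{th:general} recovers the exponent $\kappa$ of \cite{ICH}, its validity along all times \cite{G}, and the exact exponent of \cite{GG}. We claim no novelty for these special cases. The block argument of Lemma~\ref{lem:pos} and the use of times with large weights are adapted from \cite{ICH}; see also \cite{Reza} for rate bounds on random graph sequences.

What is added is the dependence on the weights. The results of \cite{GG} assume a stationary sequence of updates, and those of \cite{GK2} a driving chain with finitely many states. The clocks \eqref{eq:clock}, started from $\vw(0)=\one$, are driven by a non-stationary chain with infinitely many states. The paper \cite{GK2} also gives a derandomization of the updates under which its bound can only improve. Theorem~\ref{th:cliques} has matching upper and lower bounds, so Corollary~\ref{cor:gain} compares actual mean-square speeds. To our knowledge, this is the first proof that the rule proposed in \cite{ICH} can accelerate averaging, and also that it can slow it down.

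\subsection{Comparison with related methods}

The weights form an iterated function system with place-dependent probabilities in the sense of \cite{BDEG}. The change of measure in Proposition~\ref{prop:as} follows \cite{Elton}, where the probabilities are bounded away from zero. Here they need not be, and the likelihood ratio is controlled by the error of the algorithm itself.

The energy in Theorem~\ref{th:graph} is the usual one for randomized coordinate descent \cite{LL}, applied to the Laplacian. It also underlies the study of asynchronous DeGroot dynamics in \cite{EPP}.

Replacing a microscopic flux by a function of the local density is the standard strategy for hydrodynamic limits \cite{KL}. Equations close to \eqref{eq:mf} below arise for interacting neurons \cite{DGLP,FL}, where a spike gives a fixed amount to the other neurons. Here the sender gives away its own weight, and mass is conserved. Relative entropy is a classical tool for linear renewal equations \cite{MMP}. In Appendix~\ref{app:local} we combine an entropy argument with the classical comparison between laws of increasing hazard rate and the exponential law \cite{BP}. This handles the nonlinearity for all $\alpha\in(0,1)$, with no weak-feedback assumption.

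\section{Conclusion}\label{sec:cl}

Under (A1$'$), (A2) and (B$'$), Sum-Weight algorithms keep an exact almost sure exponent when their updates react to the weights. For BWGossip with $0<\alpha\le1$ on large networks of cliques, the effect of managed clocks on the mean-square speed is described by the single function $D$. Three questions are not settled here: an upper bound on $\gamma$ matching Theorem~\ref{th:cliques}, the validity of that theorem at $\alpha=0$, and its analogue for random geometric graphs.

\appendices

\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

By compactness and Lemma~\ref{lem:ode}, it suffices to treat an arbitrary sequence of initial states for which $X^N(0)$ and $Y^N(0)$ converge. Constants $C$ may depend on $T$, $\alpha$ and the data in (C), but not on $N$ or on the initial state.

We write $\av{\cdot}$ for the average over $V_a$; for instance, $\av{\lambda y}=N_a^{-1}\sum_{i\in V_a}\lambda(w_i)y_i$. The means $\mu_a=\av w$ and $\sigma_a=\av y$ are bounded. The letter $\vz$ stands for $\vw$ or $\vy$, so $\|\vz(t)\|_1\le N$. Let $I_t$ be the sender in the step from $t$ to $t+1$, and $\hat z(t)=z_{I_t}(t)$. Let $t_0$ be uniform on $\{0,\dots,n-1\}$ and independent of the algorithm.

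\subsection{A bound on the messages}

A broadcast by $i$ changes $\|\vz\|_2^2$ by
\[
-\frac{d_i}{d_i+1}z_i^2+\frac{2z_i}{d_i+1}\sum_{j\sim i}z_j\le-\frac{z_i^2}{2}+C|z_i|\le-\frac{z_i^2}4+C .
\]
Since $\|\vz(0)\|_2^2\le N^2\le Cn$, we obtain the first bound below for every sequence of senders. The second follows by taking expectations:
\begin{equation}\label{eq:apriori}
\sum_{t<2n}\hat z(t)^2\le Cn,\qquad \sum_{t<2n}\E\av{\lambda z^2}(t)\le Cn .
\end{equation}

\subsection{Exchanges between cliques}

For $t\le n$, let $h_i=(d_i+1)^{-1}\sum_{s<t,\,I_s=i}\hat z(s)$, so that $\vz(t)-\vz(0)=-\mL\mathbf h$. Put $\bar h_a=\av h$. By \eqref{eq:apriori}, $|\bar h_a|\le Cn/N^2\le CN/M$. For $i\in V_a$,
\[
(\mL\mathbf h)_i=N_a(h_i-\bar h_a)+\sum_{j\sim i,\ j\notin V_a}(h_i-h_j).
\]
Let $R_1=\sum_a\sum_{i\in V_a}|h_i-\bar h_a|$, and let $R_2$ be the sum of $|h_i-h_j|$ over the bridges. The last identity gives $R_1\le C(N+R_2)/N$, and the triangle inequality gives $R_2\le\Delta R_1+CN$. Hence $R_1\le C$ for large $N$. Summing the identity over $V_a$, we find
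\[
\sum_{i\in V_a}\big(z_i(t)-z_i(0)\big)=-\sum_{b\neq a}M_{ab}(\bar h_a-\bar h_b)+O(1).
\]
Moreover,
\[
\frac MN\bar h_a=\frac1{n_*\theta_a^2}\sum_{s<t,\ I_s\in V_a}\hat z(s)+o(1).
\]
The contribution of step $s$ to the last sum has conditional mean $(N_a/N)\av{\lambda z}(s)$. By \eqref{eq:apriori} and Doob's inequality, replacing each contribution by its conditional mean changes the sum by $O_P(\sqrt n)$, uniformly in $t$. Thus, uniformly in $t\le n$,
\begin{equation}\label{eq:balance}
Y^N(t)=Y^N(0)-\frac1{n_*}\sum_{s<t}\cL\big(\av{\lambda y}(s)/\theta_a\big)_{a}+o_P(1),
\end{equation}
and the same holds for $X^N$ with $w$ in place of $y$.

\subsection{Agreement inside a clique}

Let $\vv$ be the restriction of $\mu_a\vy-\sigma_a\vw$ to $V_a$. It has zero sum. Let a prime denote the update that would take place if the clique were isolated: $\vv'=\vv-v_ie_i+(v_i/N_a)\one$ if the sender $i$ is in $V_a$, and $\vv'=\vv$ otherwise. In the first case $\|\vv'\|_2^2=\|\vv\|_2^2-(1+1/N_a)v_i^2$. Hence
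\[
\E\big[\|\vv'\|_2^2\,\big|\,\mathcal F_t\big]\le(1-\alpha/N)\|\vv(t)\|_2^2 .
\]
On $V_a$, the vectors $\vz(t+1)$ and $\vz'$ differ by at most $C|\hat z(t)|/N$ in $\ell^1$ norm. Indeed, an inside sender has $|d_i+1-N_a|\le\Delta$, and an outside sender reaches at most $\Delta$ sensors of $V_a$. In particular,
\begin{equation}\label{eq:meanstep}
|\av z(t+1)-\av z(t)|\le C|\hat z(t)|/N^2 .
\end{equation}
It follows that $\|\vv(t+1)-\vv'\|_2\le C(\hat w(t)+|\hat y(t)|)/N$. So $\zeta_t=(\E\|\vv(t)\|_2^2)^{1/2}$ satisfies
\[
\zeta_{t+1}\le\Big(1-\frac\alpha{2N}\Big)\zeta_t+\frac CN\big(\E[\hat w(t)^2+\hat y(t)^2]\big)^{1/2},\qquad \zeta_0\le CN .
\]
Summing and using \eqref{eq:apriori}, we get $\sum_{t<n}\zeta_t\le C(N^2+n)\le Cn$. At time $t_0$, therefore, $\|\vv\|_2=O_P(1)$, while $\av{w^2}=O_P(1)$ by \eqref{eq:apriori}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:agree}
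\av{|v|}\to0\quad\text{and}\quad\av{\lambda v}\to0\quad\text{in probability, at time }t_0 .
\end{equation}

\subsection{Closing the equations}

The following lemma is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
At time $t_0$, $\av{\lambda w}-F(\mu_a)\to0$ in probability.
\end{lemma}

Let $\xi=\av{\lambda y}-D(\mu_a)\sigma_a$, evaluated at time $t_0$. By \eqref{eq:agree} and Lemma~\ref{lem:local},
\[
\mu_a\xi=\av{\lambda v}+\sigma_a\big(\av{\lambda w}-F(\mu_a)\big)\to0\quad\text{in probability}.
\]
To handle small $\mu_a$, write $\xi=(1-\alpha)\av{wy}-(D(\mu_a)-\alpha)\sigma_a$. By \eqref{eq:D} and the Cauchy--Schwarz inequality,
\[
|\xi|\le\sqrt{\mu_a}\,\big(\av{\lambda y^2}^{1/2}+C\big).
\]
With \eqref{eq:apriori}, these two facts show that $\xi\to0$ in probability and that $\xi$ is bounded in $L^2$. So $\E|\xi|\to0$.

We may thus replace $\av{\lambda y}/\theta_a$ in \eqref{eq:balance} by $D(\mu_a)\sigma_a/\theta_a=(\mQ(X^N)Y^N)_a+o(1)$. The case $\vy=\vw$ gives the same replacement for $X^N$. The vector field of \eqref{eq:ode} is bounded and continuous on the relevant compact set. Hence the rescaled paths are tight, and every limit solves \eqref{eq:ode}. By uniqueness, $(X^N,Y^N)(\lfloor\tau n_*\rfloor)\to(X,Y)(\tau)$ in probability, uniformly in $\tau\le T$.

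It remains to treat the $\ell^1$ norm. We always have $N^{-1}\|\vy\|_1\ge\|Y^N\|_1$. Conversely, $\av{|y|}\le|\sigma_a|+\av{|v|}/\mu_a$, and $X(\tau)>0$ for $\tau>0$. Fix $\varepsilon\in(0,T)$. Conditionally on $t_0\ge(T-\varepsilon)n_*$, \eqref{eq:agree} gives
\[
N^{-1}\|\vy(n)\|_1\le N^{-1}\|\vy(t_0)\|_1\le\max_{T-\varepsilon\le\tau\le T}\|Y(\tau)\|_1+o_P(1).
\]
Letting $\varepsilon\to0$ completes the proof.

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

For $\alpha=1$ the difference is zero, so let $\alpha<1$. We may condition on $t_0\ge N^{3/2}$, an event whose probability tends to one.

\subsection{A stationary limit}

For $u$ in a bounded real interval, let $\nu^N_u$ be the empirical law of the weights in $V_a$ at time $t_0+\lfloor Nu\rfloor$. These laws have bounded means, so they lie in a weakly compact set. By \eqref{eq:apriori}, for large $N$,
\begin{equation}\label{eq:moments}
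\E\,\nu_u^N(w^3)\le C,\qquad \E\,\hat w(t_0+\lfloor Nu\rfloor)^2\le C .
\end{equation}
Let $\varphi$ be a $C^2$ function with compact support in $[0,\infty)$. A broadcast by $i$ changes $\nu(\varphi)$ by $O((1+w_i)/N)$. By Taylor's formula, this change equals
\[
\frac{1_{\{i\in V_a\}}}{N_a}\big[\varphi(0)-\varphi(w_i)+w_i\,\nu(\varphi')\big]+O\Big(\frac{1+w_i^2}{N^2}\Big).
\]
The first term has conditional mean $N^{-1}[\nu(\lambda)\varphi(0)-\nu(\lambda\varphi)+\nu(\lambda w)\nu(\varphi')]$. Over $O(N)$ steps, \eqref{eq:moments} shows that the remainders add up to $O(1/N)$ in mean and that the martingale part has variance $O(1/N)$. With the Cauchy--Schwarz inequality, it also bounds $|\nu_u^N(\varphi)-\nu_s^N(\varphi)|$ by $(|u-s|+1/N)^{1/2}$ times a tight random variable.

Along a subsequence of any given subsequence, $\nu^N$ therefore converges in law to a continuous process $(\nu_u)_{u\in\mathbb R}$. This process is stationary, because a shift by $O(N)$ changes the law of $t_0$ by $o(1)$ in total variation. The third moment bound in \eqref{eq:moments} lets the first two moments pass to the limit.

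Put $\mu=\nu_0(w)$, $r=\lambda(\mu)$ and $c(u)=\nu_u(\lambda w)$. Then $\E[c(0)]<\infty$. By \eqref{eq:meanstep}, $\nu_u(w)=\mu$ almost surely for each $u$. As $\lambda$ is affine, $\nu_u(\lambda)=r$ and $c(u)\ge\alpha\mu$ for almost every $u$. The limit satisfies, in integrated form,
\begin{equation}\label{eq:mf}
\frac{d}{du}\nu_u(\varphi)=r\varphi(0)-\nu_u(\lambda\varphi)+c(u)\,\nu_u(\varphi').
\end{equation}
We must prove that $c(0)=F(\mu)$ almost surely. This is clear on $\{\mu=0\}$. We may thus condition on the shift-invariant event $\{\mu\ge\eta\}$, with $\eta>0$. Then $F=F(\mu)$ is shift-invariant and bounded away from $0$ and $\infty$, and $\log c(0)$ is bounded below and integrable.

\subsection{A doubly stochastic kernel}

For $s\le u$, define
\[
W(s,u)=\int_s^uc(v)\,dv,\qquad S(s,u)=\exp\Big(-\int_s^u\lambda(W(s,v))\,dv\Big),\qquad k=\lambda(W)S=-\partial_uS .
\]
In words, a sensor that broadcasts at time $s$ and then stays silent has weight $W(s,u)$ at time $u$, and $k(s,\cdot)$ is the density of the time of its next broadcast.

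Fix $\varphi$ and let
\[
\varphi_s(w)=\varphi\big(w+W(s,0)\big)\exp\Big(-\int_s^0\lambda\big(w+W(s,v)\big)dv\Big),\qquad s\le0 .
\]
This function is absolutely continuous in $s$, with $\partial_s\varphi_s=\lambda\varphi_s-c(s)\varphi_s'$. So \eqref{eq:mf} gives $\frac d{ds}\nu_s(\varphi_s)=r\varphi_s(0)$. Since $\|\varphi_s\|_\infty\le\e^{\alpha s}\|\varphi\|_\infty$, integration from $-\infty$ yields
\[
\nu_0(\varphi)=r\int_{-\infty}^0\varphi(W(s,0))\,S(s,0)\,ds .
\]
This is an equality of measures, so we may apply it to $\varphi=\lambda$ and $\varphi=\lambda w$. Together with $S(0,\infty)=0$, this gives
\begin{equation}\label{eq:kernel}
\int_{-\infty}^0k(s,0)\,ds=1,\qquad \int_{-\infty}^0k(s,0)W(s,0)\,ds=\frac{c(0)}r,\qquad \int_0^\infty k(0,u)\,du=1 .
\end{equation}

Let $\psi(s,u)$ be a functional of the process that is bounded below and compatible with time shifts. By stationarity and Fubini's theorem,
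\[
\mathcal M[\psi]:=\E\int_{-\infty}^0k(s,0)\psi(s,0)\,ds=\E\int_0^\infty k(0,u)\psi(0,u)\,du .
\]
We claim that
\begin{equation}\label{eq:three}
\mathcal M[\log c(s)]=\E[\log c(0)],\qquad \mathcal M[-\log S]=1,\qquad \mathcal M[\Lambda(W)/F]=\E[c(0)/F].
\end{equation}
The first two follow from the second expression of $\mathcal M$, using \eqref{eq:kernel} and $\int_0^1(-\log S)\,dS=1$. For the third, write $\Lambda(W(0,u))=\int_0^u\lambda(W(0,v))c(v)\,dv$. Tonelli's theorem gives
\[
\int_0^\infty k(0,u)\Lambda(W(0,u))\,du=\int_0^\infty k(0,v)c(v)\,dv .
\]
Thus $\mathcal M[\Lambda(W)/F]=\mathcal M[c(u)/F]$, and the first expression of $\mathcal M$ shows that this is $\E[c(0)/F]$.

\subsection{The entropy inequality}

Let $f(x)=F^{-1}\lambda(x)\e^{-\Lambda(x)/F}$ for $x>0$. This probability density has tail $\e^{-\Lambda(x)/F}$, so its mean is $Z=F/r$ by Lemma~\ref{lem:flux}. Set
\[
\vartheta=\frac1Z\Big(1-\frac F{c(0)}\Big),\qquad \Theta=\log\int_0^\infty\e^{\vartheta x}f(x)\,dx .
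\]
We bound $\Theta$ in two ways.

First, substitute $x=W(s,0)$, which maps $(-\infty,0)$ onto $(0,\infty)$. Jensen's inequality for the probability density $k(\cdot,0)$ gives
\begin{align*}
\Theta&=\log\int_{-\infty}^0k\ \frac{\e^{\vartheta W}f(W)\,c(s)}{k}\,ds\\
&\ge\int_{-\infty}^0k\,\Big[\vartheta W-\frac{\Lambda(W)}F-\log F+\log c(s)-\log S\Big]ds,
\end{align*}
where $k$, $W$ and $S$ are evaluated at $(s,0)$. By \eqref{eq:kernel}, the term $\vartheta W$ contributes $\vartheta c(0)/r=c(0)/F-1$. Taking expectations and using \eqref{eq:three}, we obtain
\begin{equation}\label{eq:lower}
\E[\Theta]\ge\E\big[\log(c(0)/F)\big].
\end{equation}

Second, compare $f$ with the exponential density of mean $Z$. The difference of their tails, $\chi(x)=\e^{-\Lambda(x)/F}-\e^{-x/Z}$, has integral zero. Since $\Lambda$ is strictly convex and $\Lambda(0)=0$, there is $x_0>0$ such that $\chi>0$ on $(0,x_0)$ and $\chi<0$ on $(x_0,\infty)$. As $\vartheta Z<1$,
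\[
\e^{\Theta}-\frac1{1-\vartheta Z}=\vartheta\int_0^\infty\big(\e^{\vartheta x}-\e^{\vartheta x_0}\big)\chi(x)\,dx\le0,
\]
with equality only if $\vartheta=0$. Now $1/(1-\vartheta Z)=c(0)/F$. So $\Theta\le\log(c(0)/F)$, and the inequality is strict unless $c(0)=F$. In view of \eqref{eq:lower}, $c(0)=F(\mu)$ almost surely. This holds for every subsequential limit, which proves the lemma.

\end{document}
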